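# Learning Deterministic Büchi and Co-Büchi Automata with Linearly Many Equivalence Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Schewe and Tang showed that deterministic Büchi automata (DBAs) can be learned from membership queries and from equivalence queries about DBAs. Their analysis gives O(n⁴) equivalence queries and time O(n³²·m·|Σ|). Here m bounds the length of counterexamples, and n, the size of the periodic family of DFAs of the target, can be exponential in the size d of a minimal DBA.

In the same model, we reduce the number of equivalence queries to 3d − 2, and to 2d − 1 for prefix-independent targets. A randomised learner meets these bounds with high probability, is always correct, and runs in time polynomial in n, m and |Σ|. A deterministic learner always meets them, at the price of a factor d^{O(log d)} in the running time.

The bounds are nearly optimal over large alphabets. A deterministic learner that asks at most |Σ|²/64 membership queries needs 2d − 3 equivalence queries, even for prefix-independent targets. All results carry over to deterministic co-Büchi automata.

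## 1 Introduction

In the framework of [Angluin, 1987], a learner identifies an unknown language by questioning an oracle. A membership query asks about one word. An equivalence query presents a conjecture automaton, which the oracle either confirms or refutes with a counterexample. Equivalence queries are usually the expensive kind, as they concern all words at once. For regular languages few are needed: each counterexample proves that the target has more states than the conjecture, so a DFA with d states is learned with at most d of them.

Li, Schewe and Tang [Li et al., 2024] brought deterministic Büchi automata (DBAs) and deterministic co-Büchi automata (DCAs) into this framework. Their learner maintains a family of DFAs (FDFA), derives a DBA from it, and uses each counterexample to refine the family. They bound the number of equivalence queries by O(n⁴) and the time by O(n³²·m·|Σ|), where n is the size of the periodic FDFA of the target and m is the length of the longest counterexample. The family can be much larger than the automaton one wants to learn. The language of words in which each of d letters occurs infinitely often has a DBA with d states, while n ≥ 2^d.

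We show that the number of equivalence queries need not depend on n. We keep the model of [Li et al., 2024]: conjectures are DBAs, queried words are written out in full, counterexamples are arbitrary, and no bound on the target is given. Let d be the size of a minimal DBA for the target.

1. A deterministic learner needs only n equivalence queries, O(|Σ|n² + n log m) membership queries, and time O(|Σ|n⁸m) up to a logarithmic factor (Theorem 1).
2. By testing its conjectures before submitting them, it needs at most **3d − 2** equivalence queries, and at most **2d − 1** if the target is prefix-independent (Theorem 3). With randomisation, this holds with high probability and the time stays polynomial in n, m and |Σ|. Without randomisation, it always holds and the time acquires a factor d^{O(log d)}.
3. Over large alphabets, a deterministic learner with at most |Σ|²/64 membership queries needs **2d − 3** equivalence queries, already for prefix-independent targets (Theorem 2).

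The second result is our main contribution. The obstacle is that DBAs have no Myhill–Nerode theorem, so a counterexample need not witness a missing state. We replace the number of states by a *weight*, which also records strongly connected components and residuals, and which is at most 3d − 2. For each conjecture we build a test suite that no other language of the same or smaller weight passes. A conjecture that passes its suite and is still refuted therefore proves that the target has larger weight.

**Related work.** Polynomial-time learners are known for weak automata [Maler and Pnueli, 1995], and for deterministic ω-automata when additional loop-index queries are allowed [Michaliszyn and Otop, 2022]. Periodic FDFAs were used for learning in [Angluin and Fisman, 2016]. Fully saturated FDFAs cannot be learned in polynomial time with conjectures of that type unless P = NP [Bohn et al., 2025]; our FDFAs are never submitted and need not be saturated. For known d, the halving algorithm [Littlestone, 1988] uses O(|Σ|d log d) equivalence queries, but it takes majority votes over all DBAs with d states.

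We use several existing ideas. The normal form of Sect. 4 is that of minimal history-deterministic co-Büchi automata [Abu Radi and Kupferman, 2022], which builds on [Kuperberg and Skrzypczak, 2015]. Words that single out one state of this normal form appear in the passive learner of [Löding and Walukiewicz, 2025]. Their characteristic samples guide one particular algorithm, whereas our suites must exclude every competing language of no greater weight. For finite words, such suites go back to [Vasilevskii, 1973; Chow, 1978], and they were combined with learning in [Peled et al., 1999]. Our rich sequences are a variant of universal traversal sequences [Aleliunas et al., 1979]. Trade-offs between the two kinds of queries for DFAs are studied in [Balcázar et al., 1994].

## 2 Preliminaries

We fix a finite alphabet Σ. An ultimately periodic word (UP-word) uv^ω is given by the pair (u, v), where v ≠ ε, and its length is |u| + |v|.

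**Transition systems.** All transition systems (TSs) are deterministic, and q·x is the state reached from q on x. If the TS is partial and q·x is defined, we say that q *reads* x. A state reads an ω-word if it reads all its finite prefixes. For a complete TS M with an initial state, M(x) is the state reached on x.

**Automata.** A DBA is a complete TS with an initial state and a set of accepting transitions. It accepts an ω-word if the run takes accepting transitions infinitely often. Read as a DCA, the same structure recognises the complement. We therefore treat only DBAs.

We fix a target DBA language L and let d be the size of its smallest DBA. We write r ≤ d for the number of residuals {w : xw ∈ L} with x ∈ Σ*. The language is *prefix-independent* if r = 1.

**Queries.** A membership query asks whether a UP-word is in L. An equivalence query presents a DBA. The oracle answers "yes", which ends the learning, or returns a UP-word on which the DBA is wrong. We count the final equivalence query, and we let m ≥ 2 bound the length of the oracle's counterexamples.

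**Periodic FDFAs.** The periodic FDFA of L has a leading TS whose states are the residuals of L. For each residual, with representative u, it has as progress DFA the minimal DFA of {v ∈ Σ⁺ : uv^ω ∈ L}. We let n be the total number of states of all these automata.

**Observation tables.** We use the tables of [Angluin, 1987] with the counterexample analysis of [Rivest and Schapire, 1993]. An experiment e *separates* x and y for a language K if exactly one of xe and ye is in K.

Suppose that K has s residuals. A table defines a complete TS whose states are pairwise separated words of length less than s. Given a word y and an experiment e that separates y from the state it reaches, a binary search with O(log(|y| + 2)) membership queries finds a suffix y′ of y such that the experiment y′e yields a new state. Filling the table takes O(|Σ|s²) membership queries in total.

For a progress DFA, experiments are finite words, and a state is final if it belongs to K. For the leading TS, K = L and experiments are UP-words.

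## 3 Outline of the Algorithm

Our learner has two components. The *periodic FDFA learner* (Sect. 5) produces at most n conjecture DBAs and expects a counterexample to each incorrect one. The *testing component* (Sect. 6) stands between this learner and the oracle.

The testing component converts each conjecture into a reduced presentation (Sect. 4) and derives a test suite from it. If a membership query contradicts the conjecture on some test, that test is the counterexample, and no equivalence query is spent. A conjecture reaches the oracle only if it passes its own suite and is correct on the suite and the counterexample of the previously submitted conjecture. We show that the weights of the submitted conjectures increase strictly and never exceed the weight of L.

## 4 From DBAs to Reduced Presentations

A DBA rejects a word if its run eventually uses only non-accepting transitions. The following definition retains just these transitions and information about residuals.

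**Definition 1.** A *presentation* G = (M, Q, λ) consists of a complete TS M with an initial state and all states reachable, a partial TS with state set Q, and a map λ from Q onto the states of M. We require λ(q·a) = λ(q)·a whenever q·a is defined, and we say that q *lies over* λ(q). Let

Rej(G) = { xw : x ∈ Σ*, w ∈ Σ^ω, and some state over M(x) reads w }.

We say that G presents the language Σ^ω ∖ Rej(G).

A split xw that witnesses membership in Rej(G) can be moved to any later position. Hence, if M(x) = M(x′), then xw ∈ Rej(G) if and only if x′w ∈ Rej(G).

A *component* of G is a strongly connected component of Q, possibly a single state without a loop. We write κ(G) for the number of components.

**Definition 2.** The *weight* of G is Ψ(G) = 2|Q| − κ(G) + |M| − 1. We write ψ for the least weight of a presentation of L.

Clearly |M| ≤ |Q| ≤ Ψ(G) ≤ 3|Q| − 2.

Every DBA yields a presentation of its language. Let Q be its reachable states with the non-accepting transitions, let M be its quotient by language equivalence, and let λ be the quotient map. A rejected word belongs to Rej(G) by its own run. Conversely, if a state over M(x) reads w, then w is rejected from that state, and hence from the equivalent state reached on x. Applying this to a minimal DBA gives

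  ψ ≤ 2d + r − 2 ≤ 3d − 2.  (1)

Write p ≼ q if λ(p) = λ(q) and q reads every finite word that p reads. For a state c of M, let u_c be a shortest word with M(u_c) = c.

**Definition 3.** A presentation G is *reduced* if the following hold.

- **(R1)** For all distinct states c, c′ of M, we are given a UP-word w(c,c′) = w(c′,c) that separates u_c and u_{c′} for Rej(G).
- **(R2)** No transition of Q leaves its component.
- **(R3)** The relation ≼ is antisymmetric, and p ≼ q implies that p and q are in the same component.

The next lemma is the minimisation of [Abu Radi and Kupferman, 2022] in our notation.

**Lemma 1.** A reduced presentation of the language of a DBA can be computed in polynomial time. It has no more states than the DBA.

*Proof.* Start with the presentation above. Equivalence of DBA states is decidable in polynomial time, with a separating UP-word for inequivalent states. This gives (R1).

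Now repeatedly apply the first applicable rule among the following.

1. Delete a transition that leaves its component. Every infinite run eventually stays in one component, so Rej(G) is unchanged.
2. If p ≠ q and p ≼ q ≼ p, delete p and redirect its incoming transitions to q. Every remaining state reads the same words as before.
3. If p ≼ q and the two states are in different components, delete the component of p. Every deleted state has the form p·x, and p·x ≼ q·x. The state q·x is retained, because rule 1 does not apply.

Each rule preserves Rej(G) and the surjectivity of λ, and removes a state or a transition. When no rule applies, (R2) and (R3) hold. ∎

Let G be reduced and k = |Q|. If λ(p) = λ(q) and p ⋠ q, fix a word y(p,q) that p reads and q does not. A search in Q × Q finds one of length at most k². For all other pairs, put y(p,q) = ε.

A component is *proper* if it contains a transition. A state in a non-proper component reads only ε, so by (R3) it is the only state over its image in M.

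**Lemma 2.** For each component C, one can compute in polynomial time a state b_C ∈ C and a word z_C with b_C·z_C = b_C, such that every state over λ(b_C) that reads z_C is taken by z_C to b_C. If C is proper, then z_C ≠ ε.

*Proof.* If C is not proper, take its only state and the empty word. Otherwise choose a ≼-maximal state b above some state of C. By (R3), b ∈ C, and b ⋠ p for all p ≠ b.

Start with a shortest nonempty loop z at b. Let S be the set of states that are reached on z from states over λ(b). All states of S lie over λ(b). While S contains some p ≠ b, append y(b,p) to z, followed by a shortest word that returns to b. The result is again a loop at b. The set S shrinks, because p cannot read the appended word. After fewer than k steps, S = {b}. ∎

## 5 The Periodic FDFA Learner

The learner keeps one table for a leading TS M. For each state u of M, it keeps a table for a DFA P_u, whose target is {v ∈ Σ⁺ : uv^ω ∈ L}. This target does not depend on M, so no table is ever discarded. The states of M have distinct residuals, and so all tables together have at most n states.

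Call a pair (y, v) with v ≠ ε *misclassified* if acceptance of v by P_{M(y)} disagrees with yv^ω ∈ L. Such a pair always yields a new state. Indeed, let u = M(y). If v^ω separates u and y, we refine M. Otherwise P_u is wrong on v, and we refine P_u.

**DBA construction.** We use the restart construction of [Bohn and Löding, 2022], as [Li et al., 2024] do. Let ι_u be the initial state of P_u. Call a state of M × P_u *open* if some word, possibly empty, leads from it to a state (u, p) with p non-final.

The conjecture 𝓑 has the states (u, c, p), where u and c are states of M and p is a state of P_u. It starts in (ε, ε, ι_ε). On a letter a, let c′ = c·a and p′ = p·a.

- If (c′, p′) is open in M × P_u, then 𝓑 takes a non-accepting transition to (u, c′, p′).
- Otherwise 𝓑 takes an accepting transition to (c′, c′, ι_{c′}).

Thus 𝓑 has at most n² states.

**Counterexample analysis.** The pumping argument in the next proof adapts Algorithm 2 of [Li et al., 2024]. Our version needs only logarithmically many queries.

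**Lemma 3.** From a counterexample w to 𝓑 of length at most m, one can compute a misclassified pair of length O(d²n²m) with O(log(d + 1)) membership queries.

*Proof.* The run of 𝓑 on w forms a lasso of length at most n²m. We read the decompositions below from this lasso.

*Case 1: 𝓑 accepts w, but w ∉ L.* Write w = yv^ω, where y ends with an accepting transition into a state (u, u, ι_u), and v is a loop at this state that ends with an accepting transition. Then M(y) = M(yv) = u. At the first accepting transition on v, the run of M × P_u from (u, ι_u) enters a state that is not open. As v returns to u in M, the DFA P_u accepts v. So (y, v) is misclassified.

*Case 2: 𝓑 rejects w, but w ∈ L.* Write w = yxv^ω. Here y ends with the last accepting transition, or is empty if there is none, and v is a loop at the state (u, c, p) reached on yx. Then u = M(y), and (c, p) is open. Let t be a shortest witness of openness, and put v_i = xv^i t. For every i ≥ 1, the word v_i is a loop at u in M, and P_u rejects it.

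For i = 1, 2, 4, …, ask about the two words

  y·v_i^ω  and  y·v_i^i·x·v^ω.

If the first is in L, then (y, v_i) is misclassified. If the second is not in L, then one of (yx, v) and (y v_i^i x, v) is misclassified, since both prefixes reach the same state of M.

One of these events occurs once i ≥ d. Suppose that a minimal DBA for L rejects y v_i^ω. After y v_i^i its run is on a v_i-cycle, so it takes no further accepting transition. In particular, it reads the next xv^i without one. Two of the i + 1 states at the boundaries of these copies of v coincide. Hence the DBA rejects y v_i^i x v^ω.

The search thus stops with i < 2d, which gives both bounds. ∎

**Theorem 1.** The periodic FDFA learner is deterministic and learns a DBA for L with at most n conjectures, each with at most n² states. It asks O(|Σ|n² + n log m) membership queries and runs in time O(n⁶m·(|Σ|n² + n log m)).

*Proof.* Every counterexample adds a state to some table, so there are at most n conjectures. The last one is correct, and therefore d ≤ n². Filling the tables takes O(|Σ|n²) queries. Each counterexample takes O(log(nm)) further queries, and all queried words have length O(n⁶m). Writing these words dominates the time bound. ∎

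## 6 Testing Component

In a test suite for DFAs, several experiments can be run from the same unknown state by reusing a prefix. This fails here, because two words with the same prefix may belong to Rej(G′) through unrelated states of an unknown presentation G′. We therefore put many experiments into one period. Their order will force some state of G′ to read all of them.

### Rich sequences

**Definition 4.** A word σ over {1, …, 2j²} is *j-rich* if, in every complete TS over this alphabet with at most j states, every run on σ has a state from which it reads each of the 2j² letters at least once.

**Lemma 4.** Let j be a power of two.

(a) For 0 < η < 1, a uniformly random word of a suitable length O(j⁵ log(2j) + j² log(1/η)) is j-rich with probability at least 1 − η.

(b) A j-rich word can be computed deterministically in time 2^{O(log²(2j))}.

*Proof.* By adding unreachable states, we may assume that the TS has exactly j states. A word fails to be rich precisely if there are a TS, a start state, and a letter f(s) for each state s, such that the run never reads f(s) from s. We then say that the run *avoids* f.

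(a) There are at most N = j^{2j³}·j·(2j²)^j such choices. For each choice, the run on a random word of length τ avoids f with probability (1 − 1/(2j²))^τ. Take τ = ⌈2j² ln(N/η)⌉ and apply the union bound.

(b) We use the generator of [Nisan, 1992]. It is computable in polynomial time, and it fools read-once branching programs of length ℓ and width W, up to error η, with seeds of length O(log ℓ · log(ℓW/η)).

Fix a TS and f. From a given start state, the run on a random word of length ⌈2j² ln(4j)⌉ avoids f with probability at most 1/(4j). This event is decided by a read-once branching program of size polynomial in j. For outputs of the generator with error 1/(4j), its probability is at most 1/(2j). So there is an output on which none of the j runs avoids f. The concatenation of all outputs is therefore j-rich. ∎

### The test suite

Fix a reduced presentation G = (M, Q, λ), a nonempty set X ⊆ Q, a number j ≥ |X|, and a nonempty word σ over {1, …, 2j²}. For q in a component C, let x_q be a shortest word from b_C to q, and let x̄_q be a shortest word from q to b_C.

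**Tours.** Let C be a proper component that meets X, and let a ∈ Σ ∪ {ε}. For all q ∈ X ∩ C, all e ∈ {ε, a} such that p = q·e is defined, and all q′ ∈ X, form the word

  x_q e • y(p,q′) x̄_{p·y(p,q′)} z_C.

This is a loop at b_C. The symbol • is not a letter. It marks a position, which we *label* with p.

There are between 1 and 2j² of these marked loops. List them as loops 1, …, 2j², with repetitions if necessary. Replacing each letter of σ by its loop gives a word Z, the *tour of C of type a*.

**Checkpoints.** Each mark splits the tour as Z = Z′Z″. It defines a *checkpoint* v = u_{λ(b_C)} Z^j Z′ with *rotation* ρ = Z″Z′. The checkpoint has the label of its mark and the type of its tour. If its label is p, then

  M(v) = λ(p) = λ(p)·ρ, and every state over λ(p) that reads ρ is taken by ρ to p.  (2)

The second statement follows from Lemma 2, because Z″ ends with z_C, read from a state over λ(b_C), and Z′ leads from b_C to p.

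A state q ∈ X in a non-proper component gets the single checkpoint u_{λ(q)}. It has label q, type ε and no rotation.

**Definition 5.** The *tests* are the following UP-words.

- **(T1)** u_{λ(b_C)} Z^ω, for each tour Z of each component C.
- **(T2)** v·w(λ(p), λ(q)), for each checkpoint v with label p and each q ∈ X with λ(q) ≠ λ(p).
- **(T3)** v·(ρ^ℓ ρ′^{ℓ′})^ω, for all 1 ≤ ℓ, ℓ′ ≤ j and all checkpoints v, v′ with rotations ρ, ρ′ such that at least one of v, v′ has type ε.
- **(T4)** u_c·a·w(c′, c″), for all a ∈ Σ ∪ {ε} and all states c, c′, c″ of M with c′ ≠ c″.
- **(T5)** u_{λ(b_C)}·(z_C x_q a x̄_p)^ω, for each component C, all p, q ∈ C, and each a ∈ Σ such that q·a is undefined.

The *partial suite for X* consists of (T1)–(T3), restricted to tours and checkpoints of type ε. The *full suite* consists of (T1)–(T5) for X = Q. A presentation G′ *passes* a suite if Rej(G′) and Rej(G) agree on all its tests.

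Each type has at most j|σ| checkpoints. Either suite therefore has O(|Σ|·j⁴·|σ|²) tests. It can be written down in time polynomial in j, |σ|, |Σ| and the size of G, including the words of (R1).

### Completeness of the suite

Assume that σ is j-rich. Let G′ = (M′, Q′, λ′) be a presentation, not necessarily reduced, with |Q′| ≤ j. Assume that G′ passes a partial suite or the full suite. We first locate copies of states of G in G′.

Consider a tour Z of a component C in this suite, and write u = u_{λ(b_C)}. As uZ^ω ∈ Rej(G), test (T1) gives a run of Q′ on a suffix of this word. At the boundaries of the copies of Z, this run eventually follows a cycle of some length ℓ ≤ j. Since |M′| ≤ j, the state M′(uZ^j) occurs infinitely often in the sequence M′(uZ^i), i ≥ 0. So there is a state s₀ over M′(uZ^j) with s₀·Z^ℓ = s₀.

Regard Q′ as a TS over the numbers of the loops, and complete it arbitrarily. The run from s₀ on σ uses no added transition. By richness, this run has a state s from which it reads every loop of the tour. Fix such a state s for each tour. For q and e as in the definition of the tour, call s·x_q e a *copy* of q·e, with the type of the tour.

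All copies from one tour lie on the closed walk from s₀ on Z^ℓ. They are thus in one component of G′. As every loop is read from s, they also satisfy the following.

> **(★)** Let s′ be a copy of p from a tour, and let q′ ∈ X. The tour has a checkpoint v with label p and rotation ρ such that s′ lies over M′(v), the word ρ begins with y(p,q′), and s′·ρ^ℓ = s′ for some ℓ with 1 ≤ ℓ ≤ j.

For q ∈ X in a non-proper component, choose any state over M′(u_{λ(q)}) as its copy, of type ε. Such a state exists because λ′ is onto.

Every q ∈ X now has exactly one copy of type ε, which we denote by q̂.

**Lemma 5.** If a copy of p equals q̂ for some q ∈ X, then p = q. In particular, |Q′| ≥ |X|.

*Proof.* All labels in the suite belong to X, so p ∈ X. Suppose that p ≠ q, and let s′ be the common state.

Assume first that λ(p) ≠ λ(q). There are checkpoints v and v′, with labels p and q, such that M′(v) = λ′(s′) = M′(v′). But w(λ(p), λ(q)) separates v and v′ for Rej(G), and by (T2) also for Rej(G′). This is a contradiction.

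Assume now that λ(p) = λ(q). Then both states are in proper components, so both copies come from tours. By (R3), p ⋠ q or q ⋠ p. Test (T3) is symmetric in the two checkpoints, so we may assume p ⋠ q.

By (★), there are checkpoints v and v′, with labels p and q and rotations ρ and ρ′, such that:

- one of them has type ε;
- s′ lies over M′(v);
- ρ begins with y(p,q);
- s′·ρ^ℓ = s′ = s′·ρ′^{ℓ′} for some 1 ≤ ℓ, ℓ′ ≤ j.

The test v(ρ^ℓ ρ′^{ℓ′})^ω is therefore in Rej(G′).

It is not in Rej(G). By (2), both rotations are loops at λ(p) in M, and a run of Q witnessing membership would be in q after any complete occurrence of ρ′. It could not read the next occurrence of ρ, because q does not read y(p,q). This contradicts (T3). ∎

**Lemma 6.** Let G be reduced, let j ≥ Ψ(G), and let σ be j-rich. If a presentation G′ with Ψ(G′) ≤ Ψ(G) passes the full suite of G, then Ψ(G′) = Ψ(G) and Rej(G′) = Rej(G).

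*Proof.* We have |Q′| ≤ Ψ(G′) ≤ j, so Lemma 5 applies with X = Q.

*Weights.* The map q ↦ q̂ is injective and sends each component of G into one component of G′. A component of G′ that contains no state q̂ contains one of the other |Q′| − |Q| states. Hence

  κ(G′) ≤ κ(G) + |Q′| − |Q|.

By (T4) with a = ε, the states M′(u_c) are pairwise distinct, so |M′| ≥ |M|. It follows that

  0 ≥ Ψ(G′) − Ψ(G) ≥ (|Q′| − |Q|) + (|M′| − |M|) ≥ 0.

Thus Ψ(G′) = Ψ(G), |Q′| = |Q| and |M′| = |M|, and consequently κ(G′) = κ(G). So q ↦ q̂ is a bijection. It induces a surjection between the two sets of components, and this is a bijection as well.

*Leading TSs.* The map c ↦ M′(u_c) is a bijection that preserves the initial state. Suppose M′(u_c a) = M′(u_{c′}) with c′ ≠ c·a. By (T4), the word w(c·a, c′) separates u_c a and u_{c′} for Rej(G′), which is impossible. The bijection is therefore an isomorphism, and we identify M′ with M. Each q̂ lies over M(v) for a checkpoint v with label q, so λ′(q̂) = λ(q).

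*Transitions of G.* Suppose q·a = p in G. Let s be the state fixed for the tour of type a of the component of q. Then s·x_q is a copy of q, and s·x_q a is a copy of p. Every state of G′ is a copy of type ε, so Lemma 5 gives s·x_q = q̂ and s·x_q a = p̂. Hence q̂·a = p̂.

*Further transitions of G′.* Suppose that q·a is undefined, but q̂·a = p̂ with p and q in the same component C. Then λ(q)·a = λ(p). By the previous step, z_C x_q a x̄_p is a loop at the copy of b_C in G′. So the corresponding test (T5) is in Rej(G′).

It is not in Rej(G). Its period is a loop at λ(b_C) in M. By Lemma 2, a run that starts a period over λ(b_C) is in q after z_C x_q, and then cannot read a. This is a contradiction.

Thus G′ is a copy of G, possibly with additional transitions between different components of G′. Such transitions do not affect Rej(G′). ∎

### Answering equivalence queries

The testing component uses one word σ_j for each power of two j, generated by Lemma 4 when it is first needed. It stores the full suite of the last conjecture submitted to the oracle and the counterexample to that conjecture, each word with its membership in L. It processes a conjecture 𝓑 as follows.

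**Algorithm 1: Processing a conjecture 𝓑**

1. If 𝓑 is wrong on a stored word, return that word.
2. Compute a reduced presentation G = (M, Q, λ) from 𝓑.
3. For j = 1, 2, 4, …, as long as j ≤ |Q|, choose any X ⊆ Q with |X| = j. Ask membership queries for the partial suite for X, built from σ_j. Return the first test on which 𝓑 is wrong, if there is one.
4. Let j be the least power of two with j ≥ Ψ(G). Ask membership queries for the full suite built from σ_j. Return the first test on which 𝓑 is wrong, if there is one.
5. Submit 𝓑 to the oracle, update the stored words, and return the oracle's answer.

Every returned word is a genuine counterexample to 𝓑, whether or not the words σ_j are rich. Step 3 serves only to refute large conjectures cheaply.

**Lemma 7.** If every σ_j is j-rich, then over any sequence of conjectures Algorithm 1 submits at most ψ of them to the oracle. Moreover, it uses only values j ≤ 12ψ.

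*Proof.* Let G* be a presentation of L of weight ψ. It has at most ψ states, and it passes every suite on which 𝓑 agrees with L.

By Lemma 5, Step 3 finds a counterexample whenever it reaches a value j > ψ. So it uses only j ≤ 2ψ. If it finds none, then |Q| < 2ψ, and Step 4 uses j ≤ 2Ψ(G) ≤ 12ψ.

Let G₁, G₂, … be the presentations of the submitted conjectures. Since G* passes the full suite of G_i, Lemma 6 excludes ψ < Ψ(G_i).

By Step 1, G_{i+1} also passes the full suite of G_i. It differs from G_i on the oracle's counterexample, so Lemma 6 gives Ψ(G_{i+1}) > Ψ(G_i). Hence

  1 ≤ Ψ(G₁) < Ψ(G₂) < … ≤ ψ. ∎

## 7 A Lower Bound

The weight can grow in two steps per state: when the state appears as a new component, and when this component joins another. We show that an oracle can make the learner pay for both steps.

**Theorem 2.** Let d ≥ 3 and |Σ| = 4s, where s ≥ 2d. For every deterministic learner, there are a prefix-independent target with a DBA of at most d states and an oracle for it, such that the learner asks more than |Σ|²/64 membership queries or at least 2d − 3 equivalence queries. Until one of these events occurs, all counterexamples have length two.

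*Proof.* Let t = d − 2, and split Σ into blocks A, B, E, F of s letters each.

*The targets.* We use presentations in which M has one state, so all targets are prefix-independent. There is a state α with loops on all letters of A, and a state β with loops on all letters of B. There are up to t further states.

Each further state i has loops on two letters a_i ∈ A and b_i ∈ B, and we call (a_i, b_i) a *key*. It may also have a *link* (e_i, f_i) ∈ E × F, which adds the transitions α·e_i = i and i·f_i = α. No letter occurs in two keys or in two links.

We complete such a presentation to a DBA, started in α, by adding all missing transitions as accepting transitions:

- on a link letter e_i, go to i;
- on any other letter of E ∪ F, go to α;
- on a letter of A ∪ B, go to the next state in a fixed cyclic order.

Every word rejected by this DBA is in Rej. Conversely, suppose that some state reads a suffix of the input. If this suffix contains a letter of E ∪ F, the DBA joins that run on this letter and then follows it. Otherwise the suffix uses only loops of one state. The DBA then either reaches this state or stays forever in another one. In each case the input is rejected. So every target has a DBA with at most d states.

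*Membership queries.* The oracle starts without keys and only ever adds keys and links. It also *bans* pairs, which will never become keys or links. It answers a query uv^ω according to its current target. If the word is in Rej, it stays there. Otherwise the oracle bans at most one pair.

- If the letters of v are exactly one a ∈ A and one b ∈ B, it bans (a, b).
- If v^ω has a factor exf, with e ∈ E, x ∈ (A ∪ B)* and f ∈ F, such that (e, f) is not a link, it bans one such pair (e, f).

Suppose that uv^ω enters Rej later. If v is a word over A ∪ B, its letters must form a new key, but that pair was banned.

Otherwise, every factor exf of the above form must come from a link of the later target, because it occurs infinitely often. If all these links had existed at the time of the query, the word would already have been in Rej. So one of these pairs was not a link then, and one of them was banned. This is again a contradiction. All answers therefore remain correct.

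*Equivalence queries.* For each of the first t equivalence queries, the oracle picks an unbanned pair (a, b) ∈ A × B of unused letters. The word (ab)^ω is currently in the target. If the conjecture accepts it, the oracle makes (a, b) a key. Otherwise it bans the pair. In both cases (ab)^ω is a counterexample, and it remains one.

After the t-th equivalence query, the oracle adds further unbanned keys until there are t. It treats the next t equivalence queries in the same way with pairs (e, f) ∈ E × F and words (ef)^ω. A new link is attached to a state that has none yet.

Up to this point, and as long as the learner has asked at most |Σ|²/64 = s²/4 membership queries, at most s²/4 + 2t pairs are banned. Since s ≥ 2t + 4, this is less than (s − t)². A suitable pair is thus always available.

When the learner exceeds the bound on membership queries, or has received 2t = 2d − 4 counterexamples, the oracle fixes its current target and answers truthfully. In the second case the learner needs at least one more equivalence query. ∎

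## 8 Concluding Remarks

We obtain our main theorem by passing the conjectures of the periodic FDFA learner through Algorithm 1. In the term d^{O(log d)}, we take d ≥ 2.

**Theorem 3.** Let L have a minimal DBA with d states, r residuals and a periodic FDFA with n states, and let m bound the length of the oracle's counterexamples. The combined learner needs none of these numbers, submits only DBAs with at most n² states, and always terminates with a DBA for L.

(a) Its deterministic version asks at most

  ψ ≤ 2d + r − 2 ≤ 3d − 2

equivalence queries and O(|Σ|n² + n log m) + |Σ|·n·d^{O(log d)} membership queries. It runs in time poly(n, m, |Σ|)·d^{O(log d)}.

(b) Given 0 < δ < 1, its randomised version always runs in time poly(n, m, |Σ|, log(1/δ)). With probability at least 1 − δ, it asks at most ψ equivalence queries and O(|Σ|n² + n log m) + |Σ|·n·poly(d, log(1/δ)) membership queries.

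For prefix-independent L, we have ψ ≤ 2d − 1. The same statements hold for DCAs.

*Proof.* Algorithm 1 returns only genuine counterexamples, and it answers "yes" only when the oracle does. By Theorem 1, the learner therefore terminates correctly after at most n calls of Algorithm 1, each on a DBA with at most n² states.

Each call builds O(log(2j)) suites, where j is the largest value it uses. A suite built from σ_j has O(|Σ|j⁴|σ_j|²) tests, whose lengths are polynomial in n, j and |σ_j|. When such tests serve as counterexamples, their lengths enter the query bound of Theorem 1 logarithmically and its time bound polynomially.

For (a), compute σ_j by Lemma 4(b). Lemma 7 and (1) bound the number of equivalence queries and give j = O(d). Hence |σ_j| ≤ d^{O(log d)}, and the remaining bounds follow.

For (b), draw σ_j by Lemma 4(a) with η = δ/(2j). As j ranges over powers of two, all these words are rich with probability at least 1 − δ. This event does not depend on the target or the oracle. When it holds, Lemma 7 gives the query bounds as in (a). Whether or not it holds, j ≤ 6n² throughout, which gives the time bound.

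For a DCA target, learn a DBA for the complement and read every conjecture as a DCA. ∎

For fixed d, the size n is bounded independently of Σ. Indeed, the progress state reached on a nonempty word is determined by the action of this word on a minimal DBA, together with the set of states from which it takes an accepting transition. For fixed d and m, our deterministic learner thus asks O(|Σ|) membership queries, and Theorem 2 applies to it over large alphabets.

Among deterministic learners with this property, the optimal worst-case number of equivalence queries therefore lies between 2d − 3 and 3d − 2. For prefix-independent targets it lies between 2d − 3 and 2d − 1. In this sense DBAs need about twice as many equivalence queries as Angluin's algorithm uses for DFAs, or more.

Our running times, like that of [Li et al., 2024], are measured in n and can be exponential in d. We leave open the exact constant between 2 and 3 for general targets. We also leave open whether j-rich words can be constructed in deterministic polynomial time, which would remove the quasi-polynomial factor from Theorem 3(a).
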